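\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathrm{S}}

\begin{document}

\title{\bf Linear-Quadratic Stackelberg Games: Small Correlated Noise Can Replace Commitment outside a Terminal Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

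{\bf Abstract:} The open-loop Stackelberg solution is time-inconsistent, so a leader who cannot commit is usually advised to abandon it. We show that she can keep almost all of it, even on a finite horizon. Consider a linear-quadratic game with constant coefficients, nonnegative definite weights and positive definite weights on each player's own control. The leader has open-loop information and no commitment power. Her input is disturbed by a Gaussian noise, and the follower observes the disturbed input as play proceeds. In discrete time with an invertible state matrix, the serial correlation of the noise can be chosen so that, for every initial state and every positive noise level, the game has a unique pure-strategy equilibrium. The leader's equilibrium plan is weakly time-consistent and equals her open-loop Stackelberg plan at all but the last $d$ stages. Here $d$ does not depend on the horizon. Under a generic rank condition, $d=8n$ suffices in state dimension $n$, and $d\geq n$ can be necessary. We also determine all linear plans that can be selected in this way. In continuous time, no invertibility is needed, and both the terminal window and the leader's loss can be made arbitrarily small on any fixed horizon.

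\section{Introduction}

In an open-loop Stackelberg game, the leader announces her controls for the whole horizon and the follower responds optimally \cite{SC,BO,XZC}. Part of what the leader promises for later stages serves only to influence the follower's earlier actions. Once those actions have been taken, she prefers another plan. This time inconsistency has been understood since the 1970s \cite{Kydland,KP}, and it is the standard objection to the open-loop solution.

The usual response is to change the solution concept. The feedback Stackelberg solution \cite{SC,BO} lets the leader lead only one stage at a time, and \cite{CM} restricts her to rules in the current state. Following Strotz \cite{Strotz}, one may also regard the leader as a sequence of selves and look for an equilibrium among them. Such equilibria are studied in \cite{MY} for open-loop mean-field games, in \cite{WYZ} for controlled forward-backward systems, and in \cite{LMW} under closed-loop information. The starting point of this paper is the work of Ni, Liu and Zhang \cite{NLZ}. They ask for an open-loop solution of the discrete-time linear-quadratic (LQ, for short) game that is weakly time-consistent, meaning that its truncation solves the game restarted on the equilibrium path. Their candidate is the equilibrium of a two-tier game, and it exists uniquely if certain Riccati-like equations are solvable. None of these concepts is designed to recover the plan that the leader would choose under commitment.

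Two observations lead us to reconsider the question. Firstly, the two-tier game contains an assumption about beliefs. When the leader deviates at one stage, the follower takes her later controls to be unchanged. Such passive beliefs \cite{MS} are rational if deviations come from independent errors in the leader's actuator. If the errors are serially correlated, an unexpected input today changes the follower's forecast of tomorrow's input. The size of this revision, per unit of surprise, does not depend on the noise level. Its effect on the leader's incentives therefore survives as the noise vanishes.

Secondly, one might expect backward induction to destroy any such effect on a finite horizon. The last self has no future to care about, and an equilibrium must give her the action that is then optimal. The real question is how far back this restriction propagates. We prove that it dies out after a number of stages bounded in terms of the state dimension.

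The closest earlier result known to us is due to Hahn \cite{Hahn}. For LQ rational-expectations models, he implements the commitment solution by a non-Markovian reputational equilibrium, and alternatively by delegation to a policy-maker with a modified objective. The reputational equilibrium is an infinite-horizon construction and need not be the only equilibrium. Here the horizon is finite, the objectives are unchanged, and the pure-strategy equilibrium is unique.

Several ideas that we use are classical. Trembles go back to Selten \cite{Selten}, and the use of noise to remove informational nonuniqueness is due to Ba\c{s}ar \cite{Basar}. Inference about persistent shocks disciplines a policy-maker in \cite{CuM}. Small perturbations create reputations in long finite games \cite{KW}, and suitably chosen perturbations can select many outcomes in general games \cite{FKL,WY}. Bagwell \cite{Bagwell} showed that small observation noise destroys the value of an existing commitment in pure strategies. Our results go in the opposite direction.

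All results assume constant coefficients, nonnegative definite weights, and positive definite weights on each player's own control. Equilibrium always means equilibrium in pure strategies, with a leader who has open-loop information. The contributions are as follows.

\begin{itemize}
\item[1.] In discrete time with an invertible state matrix, we determine all linear plans on the first $N-d$ stages that some Gaussian input noise selects as the unique equilibrium (Theorem \ref{th-main}). There is only one restriction: the plan must agree with the Stackelberg plan at those initial states where the latter is already time-consistent. The noise law does not depend on the initial state, its level is arbitrary, and $d$ does not depend on the horizon $N$.

\item[2.] In particular, the Stackelberg plan is selected outside the last $d$ stages. If the follower's system is stabilizable and his state weight is positive definite, the leader's loss in the zero-noise limit is exponentially small in $N$ (Theorem \ref{th-stack}). Generically $d=8n$. This is optimal up to the factor $8$, and invertibility cannot be dropped (Proposition \ref{pr-sharp}).

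\item[3.] Every equilibrium is weakly time-consistent (Theorem \ref{th-tc}). White noise gives the two-tier solution of \cite{NLZ} after a correction. The correction is needed, because the solution defined there is not time-consistent in general (Remark \ref{rm-nlz}).

\item[4.] For differential games on a fixed horizon, with any state matrix, the terminal window and the leader's loss can both be made arbitrarily small (Theorem \ref{th-ct}).
\end{itemize}

The correlation of the noise is constructed from the coefficients and the horizon. We do not claim that a noise given in advance has these effects, or that the covariance is well conditioned uniformly in $N$.

Section \ref{s2} recalls the Stackelberg game. Section \ref{s3} defines the equilibrium and states the results, which are proved in Section \ref{s4}. Section \ref{s5} treats an example, and Section \ref{s6} concludes.

\emph{Notations}. Let $\T_t=\{t,\ldots,N-1\}$ and $\T=\T_0$. Since the coefficients are constant, negative initial times $t$ also make sense. The truncation of a process $y$ to the stages from $k$ on is $y|_k$. The Moore--Penrose inverse of $M$ is $M^+$. The constant $C$ may change from line to line.

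\section{Stackelberg game}\label{s2}

The follower chooses $u_k\in\R^{m_1}$ and the leader chooses $v_k\in\R^{m_2}$ in
\begin{equation}\label{sys}
X_{k+1}=AX_k+B_1u_k+B_2v_k,\qquad X_t=x\in\R^n,\quad k\in\T_t .
\end{equation}
They minimize $J_1$ and $J_2$, respectively, where
\begin{equation}\label{cost}
J_i(t,x;u,v)=\sum_{k=t}^{N-1}\big(X_k^TQ_iX_k+u_k^TR_iu_k+v_k^TW_iv_k\big)+X_N^TG_iX_N .
\end{equation}
We call $v$ a \emph{plan}. Assumption (H1) holds throughout, and (H2) is imposed where stated.
\begin{itemize}
\item[(H1)] $Q_i,R_i,W_i,G_i$, $i=1,2$, are nonnegative definite, and $R_1,W_2$ are positive definite.
\item[(H2)] $A$ is invertible.
\end{itemize}
Every system obtained by exact sampling of a linear differential equation satisfies (H2).

Put $S_1=B_1R_1^{-1}B_1^T$ and $S_2=B_1R_1^{-1}R_2R_1^{-1}B_1^T$. The follower's problem is strictly convex. Hence his best response to a plan, from time $k$ on, is characterized by
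\begin{equation}\label{resp}
\left\{\begin{array}{l}
X_{j+1}=AX_j-S_1p_{j+1}+B_2v_j,\qquad u_j=-R_1^{-1}B_1^Tp_{j+1},\\[1mm]
p_j=Q_1X_j+A^Tp_{j+1},\qquad p_N=G_1X_N,\qquad j\in\T_k .
\end{array}\right.
\end{equation}
A solution $y=(X,p,u,v)$ is a \emph{response path}, and $\Y_k$ is the linear space of these paths. There is exactly one for each $(X_k,v)$. Under (H2), with $z_j=(X_j,p_j)$, system (\ref{resp}) can be written as
\begin{equation}\label{back}
z_j=Hz_{j+1}+Ev_j,\qquad z_N=\Pi X_N,
\end{equation}
where
\begin{equation}\label{H}
H=\begin{pmatrix}I&0\\Q_1&I\end{pmatrix}\begin{pmatrix}A^{-1}&0\\0&A^T\end{pmatrix}\begin{pmatrix}I&S_1\\0&I\end{pmatrix},\qquad
E=-\begin{pmatrix}I\\Q_1\end{pmatrix}A^{-1}B_2,\qquad \Pi=\begin{pmatrix}I\\G_1\end{pmatrix}.
\end{equation}
In this case $H$ is invertible, and there is also exactly one response path for each $(X_N,v)$.

An \emph{adjoint} of $y\in\Y_k$ is a solution $(\beta,\lambda)$ of
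\begin{equation}\label{adj}
\left\{\begin{array}{l}
\beta_{j+1}=A\beta_j-S_1\lambda_{j+1}+S_2p_{j+1},\\[1mm]
\lambda_j=Q_1\beta_j+Q_2X_j+A^T\lambda_{j+1},\qquad \lambda_N=G_1\beta_N+G_2X_N,\qquad j\in\T_k .
\end{array}\right.
\end{equation}
The homogeneous part of (\ref{adj}) is (\ref{resp}) with $v=0$. Therefore $y$ has exactly one adjoint with $\beta_k=0$, denoted by $(\beta^{(k)},\lambda^{(k)})$. The vectors $\lambda_j^{(k)}$, $j>k$, depend only on $y|_{k+1}$, because $X_k$ enters only the equation that defines $\lambda_k$.

Let $\langle\cdot,\cdot\rangle_k$ be the symmetric bilinear form on trajectories $(X,u,v)$ whose quadratic form is the leader's cost from time $k$ on. For $y,y'\in\Y_k$ and any adjoint of $y$,
\begin{equation}\label{green}
\langle y,y'\rangle_k=\lambda_k^TX_k'-\beta_k^Tp_k'+\sum_{j=k}^{N-1}(W_2v_j+B_2^T\lambda_{j+1})^Tv_j' .
\end{equation}
Indeed, $\psi_j=\lambda_j^TX_j'-\beta_j^Tp_j'$ satisfies $\psi_N=X_N^TG_2X_N'$ and
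$\psi_j-\psi_{j+1}=X_j^TQ_2X_j'+u_j^TR_2u_j'-\lambda_{j+1}^TB_2v_j'$. Define
\begin{equation}\label{g}
g_{jk}(y)=W_2v_j+B_2^T\lambda^{(k)}_{j+1},\qquad j\in\T_k .
\end{equation}
By (\ref{green}), $2g_{jk}$ is the gradient in $v_j$ of the leader's cost in the Stackelberg game started at $(k,X_k)$.

We say that $y$ is \emph{Stackelberg at $k$} if $y|_k$ is the open-loop Stackelberg solution for $(k,X_k)$. By strict convexity that solution exists and is unique, and
\begin{equation}\label{stack}
y\text{ is Stackelberg at }k\quad\Longleftrightarrow\quad g_{jk}(y)=0\text{ for all }j\in\T_k .
\end{equation}
Let $y^{\St}(x)$ be the solution for $(0,x)$, with plan $v^{\St}(x)$ and leader's cost $J^{\St}(x)$. The initial states at which it is time-consistent form the subspace
\[
\C=\{x\in\R^n\mid y^{\St}(x)\text{ is Stackelberg at every }k\in\T\}.
\]

\section{Open-loop equilibrium under input noise}\label{s3}

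\subsection{Definition}

A \emph{filter} is a block lower triangular matrix $L=(L_{jk})_{j,k\in\T}$ with $m_2\times m_2$ blocks and $L_{kk}=I$. Its $k$-th \emph{column} $L_k$ is the stack of the blocks $L_{jk}$, $j>k$. Let $\eta_k$, $k\in\T$, be independent standard Gaussian vectors in $\R^{m_2}$, and let $\varepsilon>0$.

For the initial pair $(t,x)$, the leader chooses a deterministic plan $v$. The input that reaches system (\ref{sys}) is
\[
\widetilde v_j=v_j+\varepsilon w_j,\qquad w_j=\sum_{k=t}^{j}L_{jk}\eta_k,\qquad j\in\T_t .
\]
The plan is neither binding nor observed. The follower knows $x$ and sees the applied inputs as they occur, so his strategy is a family of Borel maps
$u_k=\varphi_k(\widetilde v_t,\ldots,\widetilde v_k)$. The costs are
$\mathcal{J}_i(\varphi,v)=\EE J_i(t,x;u,\widetilde v)\in[0,\infty]$. Under every plan, $\widetilde v$ has a positive density. We therefore identify strategies that agree Lebesgue almost everywhere.

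\begin{definition}\label{def}
A pair $(\varphi^*,v^*)$ is an equilibrium for the initial pair $(t,x)$, the filter $L$ and the level $\varepsilon$, if
\begin{itemize}
\item[i)] $\mathcal{J}_1(\varphi^*,v^*)\leq\mathcal{J}_1(\varphi,v^*)$ for every strategy $\varphi$;
\item[ii)] $\mathcal{J}_2(\varphi^*,v^*)\leq\mathcal{J}_2(\varphi^*,v)$ for every plan $v$.
\end{itemize}
\end{definition}

In ii) the leader may change any number of her controls without notice, so she has no commitment power. The follower cannot rely on empty threats, because the noise has full support. We shall see that $\varphi^*$ is affine. Then $\mathcal{J}_2(\varphi^*,\cdot)$ is a convex quadratic function, and ii) holds if and only if no single self of the leader gains by changing her own control.

\subsection{Characterizations}

\begin{theorem}\label{th-stat}
Let $y\in\Y_t$ have initial state $x$ and plan $v$. For every filter $L$ and every $\varepsilon>0$, the following statements are equivalent.
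\begin{itemize}
\item[i)] $v$ is the plan of an equilibrium for $(t,x)$.
\item[ii)] The stationary condition
\begin{equation}\label{stat}
g_{kk}(y)+\sum_{j=k+1}^{N-1}L_{jk}^Tg_{jk}(y)=0
\end{equation}
holds for all $k\in\T_t$.
\end{itemize}
In this case, the follower's equilibrium strategy is unique and affine. The mean state and mean controls are those of $y$. The leader's expected cost is $\langle y,y\rangle_t+c\varepsilon^2$, where $c$ does not depend on $x$ or $\varepsilon$.
\end{theorem}

Thus equilibrium plans do not depend on $\varepsilon$. We call $y$ the \emph{equilibrium path}, and $\langle y,y\rangle_t$ its \emph{zero-noise cost}. For $t=0$ this cost is at least $J^{\St}(x)$, because $y$ is a response path.

Under (H2), condition (\ref{stat}) can be solved backward from the terminal state. Suppose that $\Gamma_{k+1},\ldots,\Gamma_{N-1}$ are given, and consider the paths in $\Y_k$ with $X_N=\xi$ and $v_j=\Gamma_j\xi$ for $j>k$. Their truncation to $k+1$ is a linear function of $\xi$. Hence there are matrices $a_k,b_k$, depending only on these $\Gamma_j$, such that
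\[
g_{kk}=W_2v_k+a_k\xi,\qquad (g_{jk})_{j>k}=b_k\xi .
\]
Here $b_{N-1}$ is the zero map. Condition (\ref{stat}) at stage $k$ now reads $v_k=\Gamma_k\xi$ with
\begin{equation}\label{Gamma}
\Gamma_k=-W_2^{-1}\big(a_k+L_k^Tb_k\big).
\end{equation}
A matrix factors through $b_k$ if and only if it vanishes on $\ker b_k$. This proves the next result.

\begin{proposition}\label{pr-back}
Let (H2) hold.
\begin{itemize}
\item[i)] For every filter and every $\xi\in\R^n$, exactly one $y(\xi)\in\Y_t$ satisfies (\ref{stat}) on $\T_t$ and $X_N=\xi$. Write its initial state as $\Xi_t\xi$. The game has a unique equilibrium for $(t,x)$ if and only if $\Xi_t$ is invertible.
\item[ii)] Fix the columns after $k$. A matrix $\Gamma_k$ is obtained from some column $L_k$ if and only if
\begin{equation}\label{adm}
(W_2\Gamma_k+a_k)\xi=0\quad\text{whenever}\quad b_k\xi=0 .
\end{equation}
\end{itemize}
\end{proposition}

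Condition (\ref{adm}) has a simple meaning. Self $k$ is forced to a particular action only when the later controls are exactly those that she would like to commit to. To say how soon this restriction dies out, let
\[
\mathcal{O}=\big\{\xi\in\R^n\ \big|\ (0\ \ B_2^T)H^i\Pi\xi=0,\ i=0,\ldots,2n-1\big\},
\]
and put
\begin{equation}\label{d}
\nu=\dim\mathcal{O},\qquad r=\binom{4n}{\nu+1},\qquad d=4n+r .
\end{equation}
The number $d$ does not depend on $N$, and $d\leq4n+2^{4n}$. If $\nu=0$, then $d=8n$. The rank condition $\nu=0$ holds, for example, when $Q_1=0$, $G_1$ is invertible and $(A,B_2)$ is controllable. It therefore holds outside a proper algebraic subset of the coefficients.

The following is the main result.

\begin{theorem}\label{th-main}
Let (H2) hold, let $N>d$, and let $V_0,\ldots,V_{N-d-1}\in\R^{m_2\times n}$. The following statements are equivalent.
\begin{itemize}
\item[i)] There is a filter such that, for every $x\in\R^n$ and every $\varepsilon>0$, the game has a unique equilibrium for $(0,x)$, and its plan satisfies $v_k^*=V_kx$ for $0\leq k<N-d$.
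\item[ii)] $V_kx=v_k^{\St}(x)$ for all $x\in\C$ and $0\leq k<N-d$.
\end{itemize}
\end{theorem}

If $\C=\{0\}$, every linear plan is therefore selected by some arbitrarily small noise outside the terminal window. The Stackelberg plan satisfies ii) in all cases.

\begin{theorem}\label{th-stack}
Let (H2) hold and let $N>d$. There is a filter such that, for every $x$ and every $\varepsilon>0$, the equilibrium for $(0,x)$ is unique and
\[
v_k^*=v_k^{\St}(x),\qquad 0\leq k<N-d .
\]
The filter can be chosen so that its equilibrium path $y^*$ also has the following properties.
\begin{itemize}
\item[i)] If the map from $x$ to the terminal state of $y^{\St}(x)$ is invertible, then $u_k^*$ and $X_{k+1}^*$ equal their Stackelberg values for $k<N-d$.
\item[ii)] If $(A,B_1)$ is stabilizable and $Q_1$ is positive definite, then
\[
0\leq\langle y^*,y^*\rangle_0-J^{\St}(x)\leq C\theta^N|x|^2,
\]
where $C>0$ and $\theta\in(0,1)$ do not depend on $N$ or $x$.
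\end{itemize}
\end{theorem}

\begin{proposition}\label{pr-sharp}
\begin{itemize}
\item[i)] For every $n$, there is a game with (H2) and $\nu=0$ that has the following property. For each $N\geq2n$ there is an $x$ such that no equilibrium plan for $(0,x)$, under any filter, agrees with $v^{\St}(x)$ at all stages $k\leq N-n$. Thus $8n$ cannot be replaced by a number smaller than $n$.
\item[ii)] There are a game with singular $A$ and a state $x$ such that, for every $N\geq2$ and every filter, there is no equilibrium for $(0,x)$.
\end{itemize}
\end{proposition}

\begin{remark}
The same equilibria arise with an exact actuator and small private cost shocks. Let $2\mathbf{K}$ be the Hessian of $v\mapsto J_2(t,x;\varphi^*(v),v)$, which is positive definite and independent of $x$. Suppose that the leader privately knows $w$ at the outset and bears the extra cost $-2\varepsilon w^T\mathbf{K}v$. Her best response to $\varphi^*$ is then $v^*+\varepsilon w$, to which $\varphi^*$ is a best response. We make no uniqueness claim for this variant.
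\end{remark}

\subsection{About time consistency}

\begin{theorem}\label{th-tc}
Let $(\varphi^*,v^*)$ be an equilibrium for $(t,x)$ with path $y^*$, and let $\tau\in\T_t$.
\begin{itemize}
\item[i)] Under the same filter, $y^*|_\tau$ is an equilibrium path for $(\tau,X_\tau^*)$. Under (H2), it is the only one if and only if $\Xi_\tau$ is invertible.
\item[ii)] Against $\varphi^*$, no revision of $v_\tau^*,\ldots,v_{N-1}^*$ lowers the leader's expected cost from time $\tau$ on.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (\ref{stat}) at stage $k$ involves only $y|_k$ and $L_k$, and not the initial time. So i) follows from Theorem \ref{th-stat} and Proposition \ref{pr-back}. Since $\varphi^*$ is causal, a revision from $\tau$ on does not change the cost incurred before $\tau$. So ii) follows from Definition \ref{def}.
\end{proof}

\begin{remark}\label{rm-nlz}
For white noise, $L=I$, condition (\ref{stat}) is $g_{kk}=0$. This is the stationary condition of \cite{NLZ} with its sums $\sum_{i=t}^{k-1}D_i^{(k)}$ deleted. Those sums appear because, after a deviation at $k$, the follower's response is recomputed there from the initial time $t$. They depend on $t$, and the time consistency asserted in \cite{NLZ} fails for this reason.

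To see this, take the scalar game of Example \ref{ex} below, with $N=3$. For $t=2$, the definition in \cite{NLZ} gives $v_2+X_3=0$, so $v_2=-X_2/3$. For $t=1$, a unit change of $v_2$ changes the recomputed $u_2$ by $-2/5$. The condition at stage $2$ becomes $v_2+\frac65X_3=0$. This gives $v_2=-3X_2/8$, and the condition at stage $1$ gives $X_2=80x/291$. The two solutions disagree whenever $x\neq0$.
\end{remark}

\subsection{Differential games}

Fix $T>0$ and consider, under (H1),
\[
\dot X=AX+B_1u+B_2v,\qquad
J_i=\int_0^T\big(X^TQ_iX+u^TR_iu+v^TW_iv\big)dt+X(T)^TG_iX(T).
\]
A plan is now an element of $L^2(0,T;\R^{m_2})$. A filter is a bounded Borel $m_2\times m_2$ kernel $L(t,s)$, $0\leq s\leq t\leq T$. With a standard Brownian motion $\eta$, the cumulative applied input $Y$ and the state satisfy
\[
dY(t)=v(t)dt+\varepsilon\Big(d\eta(t)+\int_0^tL(t,s)d\eta(s)\,dt\Big),\qquad dX=(AX+B_1u)dt+B_2dY,
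\]
with $Y(0)=0$ and $X(0)=x$. The follower's strategy is a progressively measurable functional of $Y$. Strategies are identified up to null sets. The costs are $\EE J_i$, with the plan $v$ in the last term of the integrand, and they are set to $\infty$ if $u$ is not square integrable. Equilibrium is defined as in Definition \ref{def}. For a later initial time, all integrals start at that time.

\begin{theorem}\label{th-ct}
For every such game and every $\alpha\in(0,T)$, there is a filter with the following properties. For every $x$ and every $\varepsilon>0$, the equilibrium for $(0,x)$ is unique. Its mean path $y^*$ does not depend on $\varepsilon$, and
\[
v^*=v^{\St}(x)\ \text{ on }[0,T-\alpha],\qquad 0\leq\langle y^*,y^*\rangle_0-J^{\St}(x)\leq\alpha|x|^2 .
\]
The leader's expected cost is $\langle y^*,y^*\rangle_0+c\varepsilon^2$, with $c$ independent of $x$ and $\varepsilon$. For every $\tau<T$, the truncation $y^*|_\tau$ is an equilibrium path for $(\tau,X^*(\tau))$.
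\end{theorem}

\section{Proofs}\label{s4}

\subsection{Proof of Theorem \ref{th-stat}}

For $k\in\T_t$ and $e_k\in\R^{m_2}$, let $\delta^k(e_k)\in\Y_k$ be the response path with $X_k=0$ and plan $(L_{jk}e_k)_{j\geq k}$. Extend its state and controls by zero to the stages before $k$. For $e=(e_k)_{k\in\T_t}$, set
\[
o(e)=y+\sum_{k=t}^{N-1}\delta^k(e_k).
\]
The state and controls of $o(e)$ solve (\ref{sys}) from $x$. The leader's input is $v+Le$, with $L$ restricted to $\T_t$. The follower's control at stage $j$ depends only on $e_t,\ldots,e_j$, and these are affine functions of the leader's inputs up to $j$. Hence $o$ defines an affine strategy $\varphi^v$. Against the plan $v+Le$, it produces the outcome $o(e+\varepsilon\eta)$.

We claim that $\varphi^v$ is the unique best response to $v$. Any other strategy of finite cost changes the follower's control by a square integrable process $h$ adapted to $\eta$. Let $[h]$ be the trajectory with zero initial state, follower's control $h$ and leader's input $0$. Let $(\cdot,\cdot)$ be the bilinear form of $J_1$. The follower's cost changes by
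\begin{equation}\label{diff}
2\EE\big(o(\varepsilon\eta),[h]\big)+\EE\big([h],[h]\big).
\end{equation}
Since $y$ is a response path, $(y,[h])=0$ for every realization. For each $k$, split $h=h'+h''$, where $h'$ is supported on the stages before $k$ and $h''$ on $\T_k$. Since $\delta^k(\eta_k)$ is a response path from $k$, we have $(\delta^k(\eta_k),[h''])=0$. Since $\eta_k$ is centered and independent of $h'$, we have $\EE(\delta^k(\eta_k),[h'])=0$. The first term of (\ref{diff}) therefore vanishes. The second is positive unless $h=0$ almost surely. This proves the claim.

It follows that $v$ is an equilibrium plan if and only if $e=0$ minimizes
\[
\mathcal{J}_2(\varphi^v,v+Le)=\langle o(e),o(e)\rangle_t+\varepsilon^2\sum_{k=t}^{N-1}\EE\langle\delta^k(\eta_k),\delta^k(\eta_k)\rangle_k .
\]
This function of $e$ is convex and quadratic. By (\ref{green}), its linear part is
\[
2\sum_{k=t}^{N-1}\langle y,\delta^k(e_k)\rangle_k=2\sum_{k=t}^{N-1}\sum_{j=k}^{N-1}g_{jk}(y)^TL_{jk}e_k .
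\]
It vanishes identically if and only if (\ref{stat}) holds. The remaining assertions follow from the formulas above. \hfill$\square$

\subsection{Proof of Theorem \ref{th-main}}

Put $K=N-2n-r$ and $K'=K-2n=N-d$. Call $y\in\Y_k$ an \emph{extremal} if it has an adjoint with
\begin{equation}\label{mult}
W_2v_j+B_2^T\lambda_{j+1}=0,\qquad j\in\T_k .
\end{equation}
Such an adjoint is a \emph{multiplier} of $y$. Truncations of extremals are extremals. By (\ref{stack}), a path is Stackelberg at $k$ if and only if its truncation to $k$ has a multiplier with $\beta_k=0$.

Let $\mathcal{E}$ be the space of extremals defined at all stages $j\leq N$, including the negative ones. Let $\mathcal{E}_0$ be the subspace of those that are Stackelberg at every $j<N$.

\begin{lemma}\label{lem}
\begin{itemize}
\item[i)] If $k'<k\leq N-2n$, every extremal in $\Y_k$ has exactly one extremal extension to $\Y_{k'}$, and exactly one extension in $\mathcal{E}$.
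\item[ii)] There are linear functionals $f_k$ on $\mathcal{E}$, $K\leq k<N-2n$, such that $f_k(y)=0$ whenever $y$ is Stackelberg at $k$, and $\bigcap_k\ker f_k=\mathcal{E}_0$.
\end{itemize}
\end{lemma}

\begin{proof}
i) With $\omega_j=(X_j,\beta_j,p_j,\lambda_j)$, the difference equations in (\ref{resp}), (\ref{adj}) and (\ref{mult}) read $\omega_j=\mathbf{H}\omega_{j+1}$. Here $\mathbf{H}$ is the invertible matrix obtained from (\ref{H}) on replacing $A,S_1,Q_1$ by
\[
\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad
\begin{pmatrix}S_1&B_2W_2^{-1}B_2^T\\-S_2&S_1\end{pmatrix},\qquad
\begin{pmatrix}Q_1&0\\Q_2&Q_1\end{pmatrix}.
\]
This recursion extends any extremal backward.

Two multipliers of the same $y\in\Y_k$ differ by $(\beta_j^\xi,\lambda_j^\xi)=H^{N-j}\Pi\xi$ for some $\xi$, with $B_2^T\lambda_j^\xi=0$ for $k<j\leq N$. As $k\leq N-2n$, this gives $\xi\in\mathcal{O}$. Conversely, let $\xi\in\mathcal{O}$. The Cayley--Hamilton theorem gives $B_2^T\lambda_j^\xi=0$ for all $j\leq N$. Hence $\omega_j^\xi=(0,\beta_j^\xi,0,\lambda_j^\xi)$ solves the recursion for all $j$, and adding it does not change $X,p,u,v$. So the extension does not depend on the multiplier.

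ii) Let $\xi_1,\ldots,\xi_\nu$ be a basis of $\mathcal{O}$. For every $j$, the vectors $\beta_j^{\xi_1},\ldots,\beta_j^{\xi_\nu}$ are independent, because a response path with $v=0$ and zero initial state vanishes. For $y\in\mathcal{E}$ put
\[
\Omega_j=\omega_j\wedge\omega_j^{\xi_1}\wedge\cdots\wedge\omega_j^{\xi_\nu}\in{\textstyle\bigwedge^{\nu+1}}\R^{4n}\cong\R^r .
\]
If $\nu=0$, this is just $\omega_j$. The vector $\Omega_j$ does not depend on the multiplier and is linear in $y$. It satisfies $\Omega_j=\mathbf{M}\Omega_{j+1}$ with the invertible matrix $\mathbf{M}=\bigwedge^{\nu+1}\mathbf{H}$.

Let $\mathbf{C}$ be the $(\nu+1)$-th exterior power of the projection $\omega\mapsto\beta$. Then $\mathbf{C}\Omega_j=0$ if and only if $\beta_j$ lies in the span of the $\beta_j^{\xi_i}$. By the description of the multipliers in i), this implies that $y$ is Stackelberg at $j$. For $j\leq N-2n$ the converse holds too.

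Let $U$ be the smallest $\mathbf{M}$-invariant space of row vectors that contains the rows of $\mathbf{C}$. We choose $c_0,\ldots,c_{r-1}$, each a row of $\mathbf{C}$ or zero, so that
\begin{equation}\label{sched}
\operatorname{span}\{c_i\mathbf{M}^i\mid 0\leq i<r\}=U .
\end{equation}
The argument is of the kind used for controllability with sparse inputs \cite{JM}. Start with $U_0=\{0\}$. Given an invariant space $U_l\neq U$, take a row $c$ of $\mathbf{C}$ outside it. Let $U_{l+1}$ be the invariant space generated by $U_l$ and $c$, and let $q=\dim U_{l+1}/U_l$. Then $c,\ldots,c\mathbf{M}^{q-1}$ is a basis of this quotient. Since $\mathbf{M}$ is invertible on the quotient, so is $c\mathbf{M}^i,\ldots,c\mathbf{M}^{i+q-1}$ for every $i$. Assign $c$ to the next $q$ unused indices. The process uses $\dim U\leq r$ indices and yields (\ref{sched}).

For $k=N-2n-1-i$, define $f_k(y)=c_i\Omega_k=c_i\mathbf{M}^i\Omega_{N-2n-1}$. It vanishes if $y$ is Stackelberg at $k$. If all $f_k(y)$ vanish, then $U$ annihilates $\Omega_{N-2n-1}$. Since $U$ is also invariant under $\mathbf{M}^{-1}$, we get $\mathbf{C}\Omega_j=0$ for all $j\leq N$. Hence $y\in\mathcal{E}_0$.
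\end{proof}

We shall use the following consequence of (\ref{stack}):
\begin{equation}\label{core}
\text{for }x\in\C,\text{ the path }y^{\St}(x)\text{ satisfies (\ref{stat}) on }\T\text{ under every filter.}
\end{equation}

\emph{i)$\Rightarrow$ii)}. For $x\in\C$, the plan $v^{\St}(x)$ is an equilibrium plan by (\ref{core}). Uniqueness gives ii).

\emph{ii)$\Rightarrow$i)}. Complete $V$ by setting $V_kx=v_k^{\St}(x)$ for $k\geq K'$. Let $y^V(x)\in\Y_0$ be the response path from $x$ to the plan $Vx$, and let $\Theta x$ be its terminal state. Then $y^V=y^{\St}$ on $\C$. By (\ref{core}) and Proposition \ref{pr-back} i), $\Theta$ is injective on $\C$.

\emph{Step 1: the columns $k\geq K$.} Once the columns from $k$ on are chosen, Proposition \ref{pr-back} gives the paths $y(\xi)\in\Y_k$. Define the subspace
\[
\W_k=\{\xi\mid y(\xi)|_k\text{ is an extremal}\}.
\]
For $k\leq N-2n$ and $\xi\in\W_k$, let $\widehat y(\xi)\in\mathcal{E}$ be the extension of $y(\xi)|_k$, with plan $\widehat v(\xi)$. By Lemma \ref{lem} i), it is linear in $\xi$ and does not depend on $k$.

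Take $L_k=0$ for $k\geq N-2n$. Fix a nonzero $e\in\R^{m_2}$. For $k=N-2n-1,\ldots,K$ in turn, choose any matrix $\Gamma_k$ with
\begin{equation}\label{kill}
\Gamma_k\xi=\widehat v_k(\xi)+f_k(\widehat y(\xi))\,e,\qquad\xi\in\W_{k+1}.
\end{equation}
We check (\ref{adm}). Let $b_k\xi=0$, and extend $y(\xi)|_{k+1}$ by the control $v_k=-W_2^{-1}a_k\xi$. By (\ref{stack}) the extension is Stackelberg at $k$, so it is an extremal. Therefore $\xi\in\W_{k+1}$, the extension is $\widehat y(\xi)|_k$, and $f_k(\widehat y(\xi))=0$. Now (\ref{kill}) gives $\Gamma_k\xi=-W_2^{-1}a_k\xi$, as required. So some column $L_k$ produces $\Gamma_k$.

By (\ref{kill}) and Lemma \ref{lem} i), $\W_k=\{\xi\in\W_{k+1}\mid f_k(\widehat y(\xi))=0\}$. By Lemma \ref{lem} ii), $\widehat y(\xi)\in\mathcal{E}_0$ for every $\xi\in\W_K$. Its truncation to time $0$ is then $y^{\St}(x)$ for some $x\in\C$. Thus
\begin{equation}\label{WK}
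\W_K\subset\Theta\,\C .
\end{equation}
This step involves the stages only through $N-k$, so we make the same choices for every $N$.

\emph{Step 2: joining the target to these gains.} Let $\mathcal{R}$ be the range of $\mathbf{E}=(E\ \ HE\ \cdots\ H^{2n-1}E)$. By the Cayley--Hamilton theorem and the invertibility of $H$, we have $H\mathcal{R}=\mathcal{R}$. By (\ref{back}),
\begin{equation}\label{zk}
z_k=H^{N-k}\Pi X_N+\sum_{j=k}^{N-1}H^{j-k}Ev_j .
\end{equation}
For $y\in\Y_0$, let $\mathsf{T}y\in\Y_0$ be the path with the same terminal state and the plan $v+\Delta$, where
\[
\Delta_j=0\ \ (j<K'),\qquad \Delta_j=\Gamma_jX_N-v_j\ \ (j\geq K),\qquad
(\Delta_j)_{K'\leq j<K}=-\mathbf{E}^+\sum_{j=K}^{N-1}H^{j-K'}E\Delta_j .
\]
The last sum lies in $\mathcal{R}$, so $\sum_{j\geq K'}H^{j-K'}E\Delta_j=0$. By (\ref{zk}), $\mathsf{T}y$ and $y$ have the same $z_k$ for $k\leq K'$. The map $\mathsf{T}$ is linear, and $\mathsf{T}y$ satisfies
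\begin{equation}\label{tail}
v_j=\Gamma_jX_N,\qquad j\in\T_K .
\end{equation}
If $y$ already satisfies (\ref{tail}), then $\mathsf{T}y=y$. By (\ref{core}), this applies to $y^V(x)$ for $x\in\C$.

\emph{Step 3: making the terminal state invertible in $x$.} Let $\mathcal{Z}$ be the space of paths in $\Y_0$ that satisfy (\ref{tail}), $X_0=0$, and $v_j=0$ for $j<K'$. We claim that their terminal states, together with the range of $\Theta$, span $\R^n$.

Given $\xi$, let $y^0$ be the response path with $v=0$ and $X_N=\xi$, and let $x$ be its initial state. The path $\mathsf{T}(y^0-y^V(x))$ satisfies (\ref{tail}), $X_0=0$ and $X_N=\xi-\Theta x$. In (\ref{zk}) with $k=0$, its controls before $K'$ contribute an element of $\mathcal{R}$. The controls at the stages $K',\ldots,K-1$ can contribute any element of $H^{K'}\mathcal{R}=\mathcal{R}$. We may therefore set the former to zero and adjust the latter, keeping $z_0$ and $X_N$ fixed. The result lies in $\mathcal{Z}$ and ends at $\xi-\Theta x$. This proves the claim.

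Choose a complement of $\ker\Theta$ that contains $\C$. By the claim, there is a linear map $\rho:\R^n\to\mathcal{Z}$ that vanishes on this complement, and whose terminal state maps $\ker\Theta$ isomorphically onto a complement of the range of $\Theta$. For any $\sigma\neq0$, put
\begin{equation}\label{ystar}
y^*(x)=\mathsf{T}y^V(x)+\sigma\rho(x).
\end{equation}
Its terminal state is $\Theta^*x$ with $\Theta^*$ invertible. The path $y^*(x)$ starts at $x$, satisfies (\ref{tail}), and has $v_k^*=V_kx$ for $k<K'$. For $x\in\C$ it equals $y^{\St}(x)$. If $\Theta$ is invertible, then $\rho=0$.

\emph{Step 4: the columns $k<K$.} For $k<K$, define $\Gamma_k$ by $\Gamma_k\Theta^*x=v_k^*(x)$. The response path with terminal state $\xi=\Theta^*x$ and plan $(\Gamma_j\xi)_{j\in\T}$ is then $y^*(x)$.

We check (\ref{adm}) for $k<K$. If $b_k\xi=0$, then $(\beta^{(k)},\lambda^{(k)})$ is a multiplier of $y^*(x)|_{k+1}$. Hence $\xi\in\W_K$. By (\ref{WK}), $\xi\in\Theta\,\C=\Theta^*\C$, and so $x\in\C$. Therefore $y^*(x)=y^{\St}(x)$ is Stackelberg at $k$, which gives $(W_2\Gamma_k+a_k)\xi=g_{kk}=0$.

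Proposition \ref{pr-back} ii) now supplies the columns $L_{K-1},\ldots,L_0$. For the resulting filter, $y(\Theta^*x)=y^*(x)$, so $\Xi_0=(\Theta^*)^{-1}$. By Proposition \ref{pr-back} i), $y^*(x)$ is the unique equilibrium path for $(0,x)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th-stack}}

Apply the construction above with $y^V=y^{\St}$. This gives the first assertion. It also gives i), since then $\rho=0$ and $\mathsf{T}$ preserves $z_k$ for $k\leq K'$.

We prove ii). The path $y^*-y^{\St}$ starts at $0$. By (\ref{green}) and (\ref{stack}),
\begin{equation}\label{gap}
\langle y^*,y^*\rangle_0-J^{\St}(x)=\langle y^*-y^{\St},y^*-y^{\St}\rangle_0 .
\end{equation}
The path $\mathsf{T}y^{\St}-y^{\St}$ vanishes before $K'$. On the last $d$ stages it is a linear function, independent of $N$, of $X_N^{\St}$ and $v_K^{\St},\ldots,v_{N-1}^{\St}$. The number $\sigma$ in (\ref{ystar}) can be as small as we like. So it suffices to find $C$ and $\gamma>1$, independent of $N$, with
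\begin{equation}\label{decay}
|v_k^{\St}|\leq C\gamma^{-k}|x|,\qquad |X_k^{\St}|\leq C\gamma^{-k}|x| .
\end{equation}

Let $P_N=G_1$ and
\[
D_k=(I+S_1P_{k+1})^{-1},\qquad\widetilde A_k=D_kA,\qquad P_k=Q_1+A^TP_{k+1}\widetilde A_k .
\]
This is the follower's Riccati recursion. The substitution $p_k=P_kX_k+\pi_k$ turns (\ref{resp}) into
\begin{equation}\label{dec}
X_{k+1}=\widetilde A_kX_k+D_k(B_2v_k-S_1\pi_{k+1}),\qquad
\pi_k=\widetilde A_k^T(P_{k+1}B_2v_k+\pi_{k+1}),\qquad\pi_N=0 .
\end{equation}
By stabilizability, $P_k$ is bounded uniformly in $k$ and $N$. So are $D_k$ and $\widetilde A_k$. Moreover, $P_k\geq Q_1+\widetilde A_k^TP_{k+1}\widetilde A_k$ and $Q_1>0$. Hence $|\widetilde A_{j-1}\cdots\widetilde A_k|\leq C\kappa^{j-k}$ for some $\kappa\in(0,1)$ independent of $N$.

Solving (\ref{dec}), we find that the stacked vector of states and follower's controls is $\mathbf{F}x+\mathbf{G}v$, with blocks
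\[
|\mathbf{F}_k|\leq C\kappa^k,\qquad|\mathbf{G}_{kj}|\leq C\kappa^{|k-j|}.
\]
Here we used $\sum_{i\leq\min(j,k)}\kappa^{k-i}\kappa^{j-i}\leq C\kappa^{|k-j|}$. The Stackelberg plan solves
\begin{equation}\label{normal}
(\mathbf{W}+\mathbf{G}^T\mathbf{Q}\mathbf{G})v^{\St}=-\mathbf{G}^T\mathbf{Q}\mathbf{F}x,
\end{equation}
where $\mathbf{Q}\geq0$ and $\mathbf{W}\geq c_0I>0$ are the block diagonal matrices of the leader's weights.

We use the conjugation argument of Combes and Thomas \cite{CT}. Let $1<\gamma<1/\kappa$, and let $\Lambda$ multiply the block of stage $k$ by $\gamma^k$. Summing over diagonals gives
\[
\|\Lambda\mathbf{G}\Lambda^{-1}-\mathbf{G}\|+\|\Lambda\mathbf{G}^T\Lambda^{-1}-\mathbf{G}^T\|\leq C\sum_{i\geq0}\kappa^i(\gamma^i-1).
\]
The right side tends to $0$ as $\gamma\downarrow1$. Fix $\gamma$, independent of $N$, so that conjugation by $\Lambda$ changes the matrix on the left of (\ref{normal}) by at most $c_0/2$ in norm. The conjugated matrix then has an inverse of norm at most $2/c_0$. Also $\|\Lambda\mathbf{F}\|\leq C$. Hence $|\Lambda v^{\St}|\leq C|x|$ and $|\Lambda(\mathbf{F}x+\mathbf{G}v^{\St})|\leq C|x|$. This proves (\ref{decay}), and ii) follows with $\theta=\gamma^{-2}$. \hfill$\square$

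\subsection{Proof of Proposition \ref{pr-sharp}}

In both examples $m_1=m_2=1$ and $R_1=W_2=1$. All unspecified weights are zero, and $e_i$ denotes a coordinate vector.

i) Let $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=e_1$. Let $B_1=B_2=e_1$, $G_1=I$ and $G_2=e_ne_n^T$. Then $\nu=0$. Let $\mathcal{I}$ be the set of $k\in\T$ such that $n$ divides $N-k$, and let $q_k=|\mathcal{I}\cap\T_k|$. The last coordinate of $X_N$ is
\[
\zeta=e_n^TA^Nx+\sum_{k\in\mathcal{I}}(u_k+v_k),
\]
and the follower's response is $u_k=-\zeta$ for $k\in\mathcal{I}$. Consequently, $g_{jk}=v_j+\zeta/(1+q_k)$ for $j\in\mathcal{I}$, and $g_{jk}=v_j$ otherwise.

Choose $x$ with $e_n^TA^Nx\neq0$. The Stackelberg plan has $\zeta\neq0$, equals $-\zeta/(1+q_0)$ on $\mathcal{I}$, and vanishes elsewhere. Under any filter, (\ref{stat}) gives successively $v_{N-1}=\cdots=v_{N-n+1}=0$ and $v_{N-n}=-\zeta/2$. An equilibrium plan that agrees with $v^{\St}(x)$ up to stage $N-n$ would thus agree with it everywhere. This is impossible, since $q_0\geq2$.

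ii) Let $n=4$, $G_1=e_3e_3^T$, $G_2=e_4e_4^T$, and
\[
X^1_{k+1}=X^1_k,\qquad X^2_{k+1}=u_k,\qquad X^3_{k+1}=X^2_k-v_k,\qquad X^4_{k+1}=X^1_k+4X^2_k-v_k .
\]
Every response path from time $0$ has $u_{N-2}=v_{N-1}/2$. Therefore
\[
g_{N-1,N-1}=v_{N-1}-(x^1+4u_{N-2}-v_{N-1})=-x^1 .
\]
If $x^1\neq0$, condition (\ref{stat}) fails at the last stage. Theorem \ref{th-stat}, which does not use (H2), shows that there is no equilibrium. \hfill$\square$

\subsection{Proof of Theorem \ref{th-ct}}

Response paths and adjoints are now defined by $u=-R_1^{-1}B_1^Tp$ and
\begin{align*}
\dot X&=AX-S_1p+B_2v,& -\dot p&=Q_1X+A^Tp,& p(T)&=G_1X(T),\\
\dot\beta&=A\beta-S_1\lambda+S_2p,& -\dot\lambda&=Q_1\beta+Q_2X+A^T\lambda,& \lambda(T)&=G_1\beta(T)+G_2X(T).
\end{align*}
A response path on $[s,T]$ is determined by $(X(s),v)$, and also by $(X(T),v)$. In particular, for $v=0$ the map $X(T)\mapsto X(s)$ is invertible, and it is continuous in $s$. So there is a unique adjoint with $\beta(s)=0$. Its component $\lambda^{(s)}(t)$ is jointly continuous and satisfies
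\begin{equation}\label{lambda}
|\lambda^{(s)}(t)|\leq C\Big(|X(T)|+\int_s^T|v|\Big),\qquad s\leq t\leq T .
\end{equation}
Differentiating $\lambda^TX'-\beta^Tp'$ gives (\ref{green}) with an integral in place of the sum. Put $g(t,s)=W_2v(t)+B_2^T\lambda^{(s)}(t)$. A path is Stackelberg at $s<T$ if and only if $g(\cdot,s)=0$ almost everywhere on $[s,T]$. The subspace $\C$ is defined as before.

\emph{Step 1: the stationary condition.} Under any plan, the law of $Y$ is equivalent to that of $\varepsilon\eta$, and $Y$ generates the same completed filtration as $\eta$; compare \cite{Hitsuda}. The first fact follows from the Cameron--Martin and Girsanov theorems, since the random drift is Gaussian with bounded variance and so satisfies Novikov's condition on short intervals. The second holds because the resolvent kernel of $L$ recovers $\eta$ causally from $Y$.

For $e\in\R^{m_2}$, let $\delta^se$ be the response path on $[s,T]$ with $X(s)=B_2e$ and plan $L(\cdot,s)e$. Given a plan $v$ with response path $y$, define $\varphi^v$ through the state and follower's control of
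\[
y(t)+\varepsilon\int_0^t\delta^s(t)\,d\eta(s).
\]
By the stochastic Fubini theorem, they solve the noisy state equation.

Write an adapted square integrable perturbation of the follower's control as $h(t)=\EE h(t)+\int_0^th(t,s)d\eta(s)$. As in (\ref{diff}), $(y,[h])=0$. By the It\^o isometry, the rest of the cross term is
\[
2\varepsilon\int_0^T\sum_{i=1}^{m_2}\big(\delta^se_i,[\EE h(\cdot,s)e_i]\big)\,ds .
\]
This vanishes, because $\EE h(\cdot,s)$ is supported on $[s,T]$ and $\delta^se_i$ is a response path from $s$. So $\varphi^v$ is the unique best response to $v$.

Every plan can be written uniquely as $v(t)+e(t)+\int_0^tL(t,s)e(s)ds$ with $e\in L^2$. Against $\varphi^v$, it shifts the state and the follower's control by $\int_0^t\delta^s(t)e(s)ds$. The leader's expected cost is her cost on the mean trajectory plus $c\varepsilon^2$. It is convex and quadratic in $e$, with linear part
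\[
2\int_0^T\big(v(s)^TW_2e(s)+\langle y,\delta^se(s)\rangle_s\big)\,ds .
\]
By (\ref{green}), $v$ is an equilibrium plan if and only if
\begin{equation}\label{statc}
g(s,s)+\int_s^TL(t,s)^Tg(t,s)\,dt=0\qquad\text{for almost every }s .
\end{equation}
This condition involves neither $\varepsilon$ nor the initial time, which gives the assertion about truncations.

For given $X(T)=\xi$, (\ref{statc}) is a linear backward Volterra equation for $v$. By (\ref{lambda}), Picard iteration and Gronwall's inequality, it has a unique solution $v(s)=\Gamma(s)\xi$, with path $y(\xi)$. On $[\tau,T]$, the function $\Gamma$ depends only on the columns $L(\cdot,s)$, $s\geq\tau$. If these columns are bounded by $1$, then $|\Gamma|\leq C$ there, with $C$ independent of $\tau$.

\emph{Step 2: the terminal window.} Extremals and their multipliers solve a linear differential equation with constant coefficients, so they are analytic. Two multipliers on $[s,T]$, $s<T$, differ by a homogeneous adjoint with $B_2^T\lambda=0$ on $[s,T]$, and hence everywhere. So an extremal on $[s,T]$ has exactly one extremal extension to any longer interval.

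Let $(\beta^i,\lambda^i)$, $i=1,\ldots,l$, be a basis of the homogeneous adjoints with $B_2^T\lambda\equiv0$. As in Lemma \ref{lem}, an extremal is Stackelberg at $s<T$ if and only if $\beta(s)\wedge\beta^1(s)\wedge\cdots\wedge\beta^l(s)=0$. This function is analytic on $\R$. Thus an extremal on $[0,T]$ is Stackelberg either at every $s<T$ or at only finitely many.

The extremals of the first kind are the paths $y^{\St}(x)$, $x\in\C$. They satisfy (\ref{statc}) under every filter. Let $\mathcal{T}$ be the space of their terminal states, and let $\W_s=\{\xi\mid y(\xi)|_s\text{ is an extremal}\}$. Then $\mathcal{T}\subset\W_{s'}\subset\W_s$ for $s'\leq s<T$.

Fix $\tau\in(0,T)$ and points $\tau=\tau_n<\cdots<\tau_0<T$. Set the columns $s\geq\tau_0$ to zero. Suppose that the columns $s\geq\tau_i$ have been chosen. If $\W_{\tau_i}=\mathcal{T}$, use zero columns on $[\tau_{i+1},\tau_i)$. Otherwise take $\xi\in\W_{\tau_i}\setminus\mathcal{T}$. Let $\widehat y$ be the extremal extension of $y(\xi)|_{\tau_i}$, and let $\widehat g$ be its function $g$. For $s\in[\tau_{i+1},\tau_i)$, consider the two choices
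\[
L(t,s)=0\qquad\text{and}\qquad L(t,s)=\widehat g(t,s)e^T,
\]
where $e\neq0$ is so small that $|L|\leq1$. The corresponding left sides of (\ref{statc}) at $\widehat y$ differ by $e\int_s^T|\widehat g(t,s)|^2dt$. This is nonzero for all but finitely many $s$. So under at least one of the choices, $\widehat y$ violates (\ref{statc}) on a subset of $[\tau_{i+1},\tau_i)$ of positive measure.

Make that choice. Then $y(\xi)\neq\widehat y$ on $[\tau_{i+1},T]$, and uniqueness of the extension gives $\xi\notin\W_{\tau_{i+1}}$. The dimension has dropped. After $n$ steps we have $\W_\tau=\mathcal{T}$, and $|\Gamma|\leq C$ on $[\tau,T]$.

\emph{Step 3: joining the Stackelberg plan.} Response paths on $[0,T]$ satisfy $X(T)=\Phi x+\int_0^TF(t)v(t)dt$, where $\Phi$ is invertible and $F$ is analytic. The Stackelberg plan is $V(t)x$ with $V$ analytic. The matrix $\Theta_\tau=\Phi+\int_0^\tau FV\,dt$ is analytic in $\tau\in\R$ and invertible at $\tau=0$. Hence it is invertible for all but finitely many $\tau\in[0,T]$.

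Choose such a $\tau>T-\alpha$, so close to $T$ that $|\int_\tau^TF\Gamma\,dt|\leq1/2$. Put
\[
\Theta^*=\Big(I-\int_\tau^TF\Gamma\,dt\Big)^{-1}\Theta_\tau,\qquad
v^*(t)=\begin{cases}V(t)x,&t<\tau,\\ \Gamma(t)\Theta^*x,&t\geq\tau .\end{cases}
\]
The matrix $\Theta^*$ is invertible, and its norm is bounded independently of $\tau$. The response path $y^*(x)$ from $x$ to $v^*$ ends at $\Theta^*x$, so it satisfies (\ref{statc}) on $[\tau,T]$.

For $x\in\C$, the path $y^{\St}(x)$ with terminal state $\xi$ has plan $\Gamma\xi$ on $[\tau,T]$. Therefore $\xi=\Theta^*x$ and $y^*(x)=y^{\St}(x)$. In particular, $\mathcal{T}=\Theta^*\C$.

\emph{Step 4: the remaining columns.} Write the function $g$ of $y^*(x)$ as $\mathbf{g}(t,s)x$. The matrix function $\mathbf{g}$ is bounded, and
\[
M(s)=\int_s^T\mathbf{g}(t,s)^T\mathbf{g}(t,s)\,dt
\]
is continuous on $[0,\tau]$. Its kernel contains $\C$. Conversely, if $M(s)x=0$, then $y^*(x)$ is Stackelberg at $s$. Hence $\Theta^*x\in\W_\tau=\Theta^*\C$, and $x\in\C$. So $M(s)$ has the constant kernel $\C$, and $M(s)^+$ is continuous on $[0,\tau]$. Define the bounded columns
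\[
L(t,s)=-\mathbf{g}(t,s)M(s)^+\mathbf{g}(s,s)^T,\qquad s<\tau .
\]
Since $\mathbf{g}(s,s)$ vanishes on $\C$,
\[
\int_s^TL(t,s)^T\mathbf{g}(t,s)\,dt=-\mathbf{g}(s,s)M(s)^+M(s)=-\mathbf{g}(s,s).
\]
Thus $y^*(x)$ satisfies (\ref{statc}) on $[0,T]$ for every $x$.

By Step 1, any solution of (\ref{statc}) with terminal state $\xi$ equals $y^*((\Theta^*)^{-1}\xi)$. So $y^*(x)$ is the only solution that starts at $x$. Finally, as in (\ref{gap}), the leader's loss is nonnegative and at most
\[
C\int_\tau^T|v^*-v^{\St}|^2dt\leq C(T-\tau)|x|^2,
\]
with $C$ independent of $\tau$. Taking $\tau$ close enough to $T$ completes the proof. \hfill$\square$

\section{Numerical Example}\label{s5}

\begin{example}\label{ex}
Take the scalar game used in \cite{NLZ} to exhibit time inconsistency: $A=B_1=B_2=Q_1=R_1=W_2=G_1=1$, $R_2=W_1=0$, $Q_2=3$, $G_2=2$ and $N=3$. Find a filter under which the leader follows her Stackelberg plan until the last stage.
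\end{example}

\emph{Solution.} By linearity, let $x=1$. The Stackelberg plan is $(-188,26,35)/559$. At the last stage, every filter forces $v_2=-X_3$. Keeping the first two Stackelberg controls and imposing this condition, we obtain
\[
v^*=\frac{(-376,\,52,\,-47)}{1118},\qquad (X_1^*,X_2^*,X_3^*)=\frac{(277,\,141,\,47)}{1118}.
\]
Along this path,
\[
(g_{11},g_{21})=\frac{(240,\,-94)}{1118},\qquad (g_{00},g_{10},g_{20})=\frac{(207,\,63,\,-2241)}{13\cdot1118}.
\]
So (\ref{stat}) holds for the noise
\[
w_0=\eta_0,\qquad w_1=\eta_1,\qquad w_2=\eta_2+\frac{120}{47}\,\eta_1+\frac{23}{249}\,\eta_0 .
\]
Since $\Xi_0=1118/47\neq0$, the equilibrium is unique for every $x$ and every $\varepsilon>0$. The three plans compare as follows.
\begin{center}
\begin{tabular}{lrrrc}
\hline
 & $v_0$ & $v_1$ & $v_2$ & leader's zero-noise cost\\
\hline
commitment & $-0.3363$ & $0.0465$ & $0.0626$ & $3.3363$\\
correlated noise & $-0.3363$ & $0.0465$ & $-0.0420$ & $3.3525$\\
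white noise & $-0.3537$ & $-0.0994$ & $-0.0249$ & $3.3778$\\
\hline
\end{tabular}
\end{center}
At stage $1$ the state is positive, and the leader is tempted to lower $v_1$. Under the correlated noise, the follower would then expect a lower input at stage $2$ as well and would reduce his own effort. This cancels her gain. Here a window of one stage suffices, well below the general bound $d=8$. \hfill$\square$

\section{Conclusion}\label{s6}

For LQ games satisfying (H1) and (H2), an arbitrarily small and suitably correlated input noise makes the leader follow her open-loop Stackelberg plan, without commitment, at all but a bounded number of final stages. The equilibrium is unique in pure strategies and weakly time-consistent. For differential games satisfying (H1), the window and the loss can be made arbitrarily small. Theorem \ref{th-main} also shows that weak time consistency and uniqueness under small noise do not single out a solution: the prediction depends on how the follower interprets a surprise. It remains open whether mixed equilibria can be excluded, what can be achieved when the covariance of the noise and its inverse are bounded uniformly in $N$, and how far the results extend to nonlinear games.

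\end{document}
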